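# A two-thirds barrier for principal correlation structures obtained by linear conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Doerge control the variability of conditional multiple testing of $m$ Normal means through the average absolute correlation $\varpi$ that remains after a principal vector is removed. They call the property $\varpi=O(m^{-\delta})$ a principal correlation structure (PCS), and their theory takes $\delta$ as given. We determine which $\delta$ can be guaranteed when the correlation matrix is nonsingular, the principal vector is obtained by conditioning on any number of linear statistics, and all residual variances are positive. The answer is $\delta\le 2/3$. Every such matrix can be reduced to $\varpi\le 5m^{-2/3}$, and we construct one that cannot be reduced below a constant times $m^{-2/3}(\log m)^{-1/3}$. If the smallest eigenvalue is bounded away from zero, the best guaranteed exponent is $3/4$. If the residual variances must also stay bounded away from zero, it is $1/2$, and principal components attain it. We find the exponent for every polynomial rate of decay of the smallest eigenvalue and every $l_q$ measure of residual dependence with $0\le q\le1$. The lower bounds rest on a random precision matrix that has no large sparse system of nearly orthonormal vectors.

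## 1 Introduction

A common way to test many dependent Normal means is to split the noise into a principal vector and a minor vector, and then to condition on the former; see Leek and Storey (2008), Friguet et al. (2009) and Fan et al. (2012). Chen and Doerge (2014) pointed out that the stability of the resulting procedure should be judged from the correlations of the minor vector, since its covariances may be small merely because its variances are. They bounded the conditional variance of the proportion of rejections by a constant times the average absolute correlation $\varpi$ of the minor vector. Their strong laws assume PCS, that is, $\varpi=O(m^{-\delta})$ for some $\delta>0$.

To obtain PCS, they remove principal components until a prescribed bound $C_0m^{-\delta}$ is met, and relax the bound if this never happens. This leaves three questions. Which exponents $\delta$ can always be met? Can other linear statistics do better than principal components? How do the answers change if the residual variances must stay away from zero, as in their conditional strong law?

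### 1.1 Main contributions

We call a decomposition *intrinsic* if the principal vector is a function of the noise vector and every component of the minor vector has positive variance. These are the decompositions obtained by conditioning on linear statistics, such as principal components, weighted principal components or factor scores. The number of statistics is unrestricted.

Our main result, Theorem 1, shows that intrinsic decompositions guarantee the exponent $\delta$ for all nonsingular correlation matrices if and only if $\delta\le2/3$. The matrix in the lower bound has no dominant factor: its largest eigenvalue is at most $5/4$.

Theorems 2 and 3 and Proposition 3 refine this. For correlation matrices whose smallest eigenvalue is at least $m^{-\gamma}/4$, with $\gamma\ge0$, they give the following exponents.

| Decompositions allowed | Largest $\delta$ that can be guaranteed |
|---|---|
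| Principal components | $(1-\gamma)/2$, and none if $\gamma\ge1$ |
| Intrinsic | $\max\{2/3,\ (3-\gamma)/4\}$ |
| Intrinsic, with residual variances at least $m^{-\beta}/8$ (for $\gamma=0$, $\beta\ge0$) | $\min\{3/4,\ 1/2+\beta\}$ |

Each listed exponent is attained without a logarithmic loss. In particular, when both the smallest eigenvalue and the residual variances are bounded away from zero, the spectral method of Chen and Doerge is optimal in the worst case, up to a constant factor.

Theorem 2 also treats the average of $|\rho_{ij}|^q$ for $0\le q\le1$, for which $2/3$ becomes $2/(4-q)$. For $q=0$ it gives a well-conditioned Normal vector such that, in every intrinsic decomposition, an average residual is correlated with at least $c\sqrt{m/\log m}$ residuals.

### 1.2 Related work

The closest work is the principal factor approximation of Fan et al. (2012), which controls the residual *covariance* matrix. That matrix shrinks to zero as components are removed, so it meets no barrier. Correlation rounding (Raghavendra and Tan, 2012) likewise controls covariances or mutual information after conditioning, without dividing by conditional standard deviations. Bai and Jeng (2025) work with the same standardized residual matrix as Chen and Doerge. Apart from the trivial bound $\varpi\ge1/m$, we know of no earlier lower bound that covers every choice and every number of linear statistics.

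A second line of work concerns latent factors, which need not be functions of the noise. Fan et al. (2013) assume an $l_q$-sparse residual covariance, Ke et al. (2020) seek a diagonally dominant one, and Shapiro (1982) shows that a diagonal one generically requires at least the Ledermann number of factors. There the difficulty is the number of factors, because sufficiently many latent factors always give independent residuals. Our barrier holds however many factors are used.

The proofs borrow the column selection theorem of Bourgain and Tzafriri (1987, 1991), restricted isometries used in the spirit of Kashin (1977), and a rounding version of Maurey's empirical method (Pisier, 1981). Combining a net with a small ball estimate is a standard technique in random matrix theory.

### 1.3 Organization of article

Section 2 defines the decompositions and the quantities to be bounded. Section 3 gives the construction, the obstruction and the main theorems. Section 4 gives the worst case for principal components, and Section 5 discusses the scope of the results. Longer proofs are in the appendix.

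## 2 Decompositions for conditional multiple testing

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For $0\le q\le1$, let $S_q(A)=\sum_{i,j}|A_{ij}|^q$, with $0^0=0$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. A Greek subscript indicates dependence on that parameter. Throughout, $m\ge2$ and
$$\ell_n=\log(em/n),\qquad 1\le n\le m .$$

### 2.1 Principal correlation structure

Let $\zeta\sim\mathsf N_m(\mu,\Sigma)$, where $\Sigma$ is a known positive definite correlation matrix. A decomposition is a representation
$$\zeta=\mu+\eta+v$$
in which the principal vector $\eta$ and the minor vector $v$ are independent centered Normal vectors. Their covariance matrices are $\Sigma_\eta$ and $\Sigma_v$, and the number of factors is the rank of $\Sigma_\eta$. Let $\sigma_i^2$ be the variance of $v_i$. When all $\sigma_i>0$, let $R_v=(\rho_{ij})$ be the correlation matrix of $v$ and set
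$$\varpi_q=m^{-2}S_q(R_v),\qquad \varpi=\varpi_1 .$$
A sequence of decompositions has PCS with exponent $\delta$ if $\varpi=O(m^{-\delta})$.

### 2.2 Intrinsic decompositions

If the probability space may be enlarged, one can take $\Sigma_v=\lambda_{\min}(\Sigma)I$ and obtain $\varpi=1/m$. In general this uses randomness that is not contained in $\zeta$. The spectral decompositions of Fan et al. and of Chen and Doerge use none.

A decomposition is **intrinsic** if $\eta$ is a measurable function of $\xi=\zeta-\mu$ and all $\sigma_i>0$. The second requirement ensures that $R_v$ is defined.

**Lemma 1.** *Let $\xi$ be a centered Normal vector with positive definite precision matrix $\Theta$. Every intrinsic decomposition satisfies $v=\Sigma_v\Theta\xi$ and*
$$\Sigma_v\Theta\Sigma_v=\Sigma_v. \tag{2.1}$$
*Conversely, if $W$ has no zero row and $W^\top\Theta W=I$, then there is an intrinsic decomposition with $\Sigma_v=WW^\top$.*

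*Proof.* The pair $(v,\xi)$ is jointly Normal with cross-covariance $\Sigma_v$. If $v$ is a function of $\xi$, then $v=\mathbb E[v\mid\xi]=\Sigma_v\Theta\xi$. Taking covariances gives (2.1). Conversely, $v=WW^\top\Theta\xi$ has covariance $WW^\top$ and is uncorrelated with $\xi-v$. ∎

Thus $\eta$ is linear in $\xi$, and $R_v$ is the partial correlation matrix of $\zeta$ given a collection of linear statistics. Any collection $B\zeta$ that leaves positive conditional variances arises in this way, with $\eta=\mathbb E[\xi\mid B\xi]$. Rescaling the components of $\xi$ changes neither the attainable matrices $R_v$ nor the ratios $\sigma_i^2/\operatorname{var}(\xi_i)$.

### 2.3 The best attainable index

Let $\varpi_q^*(\Sigma)$ be the infimum of $\varpi_q$ over all intrinsic decompositions, and let $\varpi^*=\varpi_1^*$. For $0<\tau\le1$, let $\varpi^*(\Sigma,\tau)$ be the infimum of $\varpi$ over intrinsic decompositions with $\min_i\sigma_i^2\ge\tau$. The choice $\eta=0$ is always allowed.

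For $1\le\kappa\le\infty$, let $\mathcal C_m(\kappa)$ be the set of positive definite $m\times m$ correlation matrices with $\lambda_{\min}\ge1/\kappa$. Thus $\mathcal C_m(\infty)$ consists of all nonsingular correlation matrices.

## 3 Attainable exponents under linear conditioning

### 3.1 Column selection, restricted isometries and rounding

We use two published facts. The first is the Bourgain–Tzafriri theorem in the form given by Tropp (2009), restated for Gram matrices.

**Lemma 2.** *There is an absolute constant $c_0\in(0,1/2]$ such that every positive semidefinite $p\times p$ matrix $\Gamma$ with unit diagonal has a principal submatrix of order at least $c_0p/\|\Gamma\|$ whose eigenvalues lie in $[1/3,3]$.*

The second holds with positive probability for a matrix of independent random signs divided by $\sqrt r$. See Baraniuk et al. (2008) for the restricted isometry property and Vershynin (2018, Section 4.4) for the norm bound.

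**Lemma 3.** *There are absolute constants $c_1>0$ and $C_1\ge1$ such that, for $1\le r\le m$, some $r\times m$ matrix $G$ with unit columns satisfies $\|G\|^2\le C_1m/r$, and $\|Gx\|\ge\|x\|/2$ for all $x$ with at most $c_1r/\ell_r$ nonzero entries.*

For a vector or matrix $x$ and $h>0$, define
$$K_h(x)=\sum_i\min\{1,|x_i|/h\},$$
where the sum runs over all entries. Then $K_h(x)\le h^{-q}S_q(x)$ for $0\le q\le1$.

**Lemma 4.** *Let $x\in\mathbb R^M$, and let $B$ be a matrix with $M$ columns, each of norm at most $1$. There is $x'\in h\mathbb Z^M$ with at most $4K_h(x)$ nonzero entries such that*
$$\max\{\|x-x'\|^2,\ \|B(x-x')\|^2\}\le4h^2K_h(x).$$

*Proof.* Round each $x_i$, independently and without bias, to one of the two adjacent multiples of $h$. The result is nonzero with probability $\min\{1,|x_i|/h\}$, and its variance is at most $h^2$ times this number. Hence the expected support size is $K_h(x)$, and both expected squared errors are at most $h^2K_h(x)$. By Markov's inequality, each of the three required bounds fails with probability at most $1/4$. ∎

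### 3.2 A construction for every nonsingular covariance

The constraint $W^\top\Theta W=I_d$ can be met by adjusting only $d$ rows of $W$. The remaining rows, provided they are short, can point along coordinate axes of our choice.

Let $T$ be a set of $d<m$ indices, listed first. Split $T^c$ into $d$ groups, each of size at most $m/d$. Let $E$ be an $(m-d)\times d$ matrix whose $(j,k)$ entry is $\pm1$ if $j$ belongs to group $k$, and $0$ otherwise. Put
$$\Gamma=\Theta_{TT},\qquad F=\Theta_{TT^c}E,\qquad \Psi=\Theta_{T^cT^c}-\Theta_{T^cT}\Gamma^{-1}\Theta_{TT^c},\qquad Q=E^\top\Psi E .$$
For $\alpha>0$ with $\alpha^2\|Q\|<1$, define
$$A=\Gamma^{-1/2}(I-\alpha^2Q)^{1/2}-\alpha\Gamma^{-1}F,\qquad W=\begin{pmatrix}A\\ \alpha E\end{pmatrix}. \tag{3.1}$$
Completing the square gives
$$W^\top\Theta W=(A+\alpha\Gamma^{-1}F)^\top\Gamma(A+\alpha\Gamma^{-1}F)+\alpha^2Q=I_d .$$
If $A$ is invertible, as it is for small $\alpha$, Lemma 1 provides an intrinsic decomposition. Let $U$ be $A$ with its rows scaled to unit length. The blocks of $R_v$ are $UU^\top$, $UE^\top$, $EU^\top$ and $EE^\top$, so
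$$S_q(R_v)\le S_q(UU^\top)+\frac{2m}{d}S_q(U)+\frac{m^2}{d}. \tag{3.2}$$

**Proposition 1.** *Let $0\le q\le1$.*

*(i) Every $\Sigma\in\mathcal C_m(\infty)$ has an intrinsic decomposition with $\varpi_q\le5m^{-2/(4-q)}$.*

*(ii) If $\kappa<\infty$, $\Sigma\in\mathcal C_m(\kappa)$ and $d$ is an integer with $1\le d\le\lceil c_0m/\kappa\rceil$, then some intrinsic decomposition satisfies*
$$\varpi_q\le C\left\{\frac1d+\frac dm\Big(\frac\kappa m\Big)^{q/2}\right\},\qquad \min_i\sigma_i^2\ge\frac{d}{100\kappa^2m}.$$

*Proof of (i).* The rows of $U$ are unit vectors, so $S_q(U)\le d^{2-q/2}$ and $S_q(UU^\top)\le d^2$. Let $d_*=m^{2/(4-q)}$ and $d=\lfloor d_*\rfloor\ge d_*/2$. Since $d_*^3\le m^2$ and $d_*^{2-q/2}=m$, the three terms in (3.2) are at most $m^2/d_*$, $2m^2/d_*$ and $2m^2/d_*$. ∎

Part (ii) is proved in Appendix A.1.

### 3.3 A precision matrix without large sparse orthonormal systems

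Let $D=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$. Identity (2.1) can be written as
$$(DR_v)^\top\Theta\,(DR_v)=R_v. \tag{3.3}$$
If $R_v$ is sparse, the columns of $DR_v$ are therefore sparse vectors whose Gram matrix in the inner product $\Theta$ is also sparse. We construct a $\Theta$ for which a large system of this kind cannot exist.

Fix $1\le r\le m$, take $G$ from Lemma 3, and put $\epsilon=1/(6C_1)$. For a symmetric $r\times r$ matrix $H$, let
$$\Theta=I_m+\epsilon\,G^\top(I_r+H)G. \tag{3.4}$$
If $\|H\|\le1/2$, then $I\preceq\Theta\preceq(1+\frac{m}{4r})I$ and $\Theta_{ii}\le5/4$. The diagonal entries of $\Theta^{-1}$ then lie in $[4/5,1]$, because $(\Theta^{-1})_{ii}\ge1/\Theta_{ii}$. Hence the correlation matrix $\Sigma$ of $\Theta^{-1}$ satisfies
$$\frac{4r}{5m}\,I\preceq\Sigma\preceq\frac54\,I. \tag{3.5}$$

**Proposition 2.** *There is an absolute constant $a>0$ such that, for all $1\le r\le m$, some $H$ with $\|H\|\le1/2$ has the following property. If $1\le n\le r$, $X\in\mathbb R^{m\times n}$, and $\Gamma=X^\top\Theta X$ has unit diagonal and $\|\Gamma\|\le3$, then*
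$$K_h(X)+K_h(\Gamma)\ge\frac{an^2}{\ell_n},\qquad\text{where } h=\sqrt{\ell_n/r}. \tag{3.6}$$

The proof is in Appendix A.2. The matrix $G$ forces sparse vectors to interact with $H$. For random $H$, the equation $X^\top\Theta X=\Gamma$ then imposes of order $n^2$ random constraints, and there are too few sparse pairs $(X,\Gamma)$ to satisfy them.

### 3.4 The best exponent

**Theorem 1.** *For every $m\ge2$,*
$$\frac{c\,m^{-2/3}}{(\log em)^{1/3}}\le\sup_{\Sigma\in\mathcal C_m(\infty)}\varpi^*(\Sigma)\le5m^{-2/3}.$$
*Consequently, every sequence of nonsingular correlation matrices has intrinsic decompositions with PCS of exponent $\delta$ if and only if $\delta\le2/3$.*

The upper bound is Proposition 1(i). The lower bound is the case $q=1$, $\kappa=\infty$ of the next result.

**Theorem 2.** *Let $m\ge2$, $0\le q\le1$ and $2\le\kappa\le\infty$. Put*
$$\psi_q(m,\kappa)=\min\left\{m^{-2/(4-q)},\ m^{-1/2}(\kappa/m)^{q/4}\right\},$$
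*where the second term is omitted if $\kappa=\infty$. Then*
$$\frac{c\,\psi_q(m,\kappa)}{(\log em)^{(2-q)/(4-q)}}\le\sup_{\Sigma\in\mathcal C_m(\kappa)}\varpi_q^*(\Sigma)\le C\,\psi_q(m,\kappa).$$
*The lower bound holds for a matrix with $\|\Sigma\|\le5/4$.*

For $q=1$ the rate is $m^{-3/4}\min\{\kappa,m^{1/3}\}^{1/4}$. The worst case thus deteriorates until the smallest eigenvalue reaches the order $m^{-1/3}$. Further ill-conditioning does not change the exponent.

### 3.5 The best exponent when residual variances are bounded below

The construction in Section 3.2 makes most residual variances small. The next result shows that this is unavoidable and gives the trade-off.

**Theorem 3.** *Let $m\ge2$, $2\le\kappa<\infty$ and $0<\tau\le1/(2\kappa)$. Then*
$$c\left\{\frac{m^{-3/4}}{(\log em)^{1/4}}+\frac{\tau m^{-1/2}}{\sqrt{\log(e/\tau)}}\right\}\le\sup_{\Sigma\in\mathcal C_m(\kappa)}\varpi^*(\Sigma,\tau)\le C_\kappa\left(m^{-3/4}+\tau m^{-1/2}\right).$$
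*The lower bound holds, for all $\tau$, for a single matrix with eigenvalues in $[4/5,5/4]$. For that matrix and any $0<\theta\le1$, every intrinsic decomposition with at most $(1-\theta)m$ factors has $\varpi\ge c_\theta m^{-1/2}$.*

For fixed $\kappa$ and $\tau$, the worst case is of exact order $m^{-1/2}$. An exponent above $1/2$ can be guaranteed only by allowing both vanishing residual variances and $m-o(m)$ factors.

## 4 An example for which principal components miss PCS

Write $\Sigma=\sum_j\lambda_j\gamma_j\gamma_j^\top$ with decreasing eigenvalues and orthonormal eigenvectors. The $k$th spectral truncation, for $0\le k<m$, has $\Sigma_v=\sum_{j>k}\lambda_j\gamma_j\gamma_j^\top$.

**Proposition 3.** *(i) If $\kappa<\infty$ and $\Sigma\in\mathcal C_m(\kappa)$, removing the eigenvalues greater than $2$ gives $\min_i\sigma_i^2\ge1/(2\kappa)$ and $\varpi\le2\sqrt{\kappa/m}$.*

*(ii) If $4\le\kappa<\infty$ and $m\ge2^{13}$, there is $\Sigma\in\mathcal C_m(\kappa)$ for which every spectral truncation has $\varpi\ge c\min\{1,\sqrt{\kappa/m}\}$. This holds for every choice of eigenvectors, even if correlations involving a component of variance zero are counted as zero.*

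*Proof.* (i) Let $\Pi$ project onto the removed eigenvectors. Since $1=\Sigma_{ii}\ge2\Pi_{ii}$ and $\Sigma_v\succeq(I-\Pi)/\kappa$, we have $\sigma_i^2\ge1/(2\kappa)$. Thus $\|R_v\|\le4\kappa$, and
$$\varpi\le\|R_v\|_F/m\le(\|R_v\|/m)^{1/2}\le2\sqrt{\kappa/m}.$$

(ii) We use two blocks, arranged so that at each truncation one of them has large residual correlations. Let $J_s$ denote the $s\times s$ matrix of ones. Put $b=\lfloor\min\{\kappa,m/8\}\rfloor\ge4$. Let $g\ge4$ be the largest power of $4$ with $p=gb\le m/2$, so that $p>m/8$.

Let $O$ be the Kronecker power of $J_4/2-I_4$ of order $g$. It is symmetric and orthogonal, has entries $\pm g^{-1/2}$ and constant diagonal, and fixes the vector $\mathbf 1$. Therefore
$$P=\tfrac12(I_g-O)\otimes b^{-1}J_b$$
is an orthogonal projection with constant diagonal, $P\mathbf 1=0$, and $1/(2b\sqrt g)\le|P_{ij}|\le1/b$. Define
$$B=\omega J_p+\tfrac14P+\tfrac2bI_p,$$
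where $\omega\ge7/16$ is chosen to give unit diagonal. One eigenvalue of $B$ is at least $7$, and the others lie in $[2/b,3/4]$.

Choose a correlation matrix $B'$ near $B$ with simple eigenvalues. This is possible because the discriminant is a nonzero polynomial in the off-diagonal entries, as tridiagonal matrices show. Choose a short vector $z$ that is orthogonal to no eigenvector of $B'$, and set
$$\Sigma=\begin{pmatrix}I_{m-p}&\mathbf 1z^\top\\ z\mathbf 1^\top&B'\end{pmatrix}.$$
For $(B',z)$ close to $(B,0)$, the spectrum has three clusters: one eigenvalue above $2$, then $m-p$ eigenvalues near $1$, then $p-1$ eigenvalues in $[1/\kappa,7/8]$. The three spectral projections converge as $(B',z)\to(B,0)$.

**Case 1:** $k=0$. All entries of $B$ are at least $3/8$, so $\varpi\ge c$.

**Case 2:** $1\le k\le m-p$. The lower right block of the middle spectral projection tends to zero. The lower right block of $\Sigma_v$ therefore tends to $\frac14P+\frac2b(I-J_p/p)$, uniformly in $k$ and in the choice of eigenvectors. The diagonal entries of this limit are positive and at most $9/(4b)$. Since $p\ge32\sqrt g$, its other entries have modulus at least
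$$\frac1{8b\sqrt g}-\frac2{bp}\ge\frac1{16b\sqrt g}.$$
For a small enough perturbation, $\varpi\ge(p/m)^2/(40\sqrt g)\ge c\sqrt{b/m}$.

**Case 3:** $k>m-p$. Each remaining eigenvector $(x,y)$ has eigenvalue $\lambda<1$ and satisfies $(\lambda-1)x=(z^\top y)\mathbf 1$. If $z^\top y=0$, then $x=0$ and $y$ is an eigenvector of $B'$ orthogonal to $z$, which is impossible. So $x$ is a nonzero constant vector. The first $m-p$ components of $v$ are then equal and nondegenerate, and $\varpi\ge1/4$. ∎

When $\kappa\ge m$, no truncation in this example gives PCS with any exponent. Proposition 1 nevertheless gives an intrinsic decomposition of the same matrix with exponent $2/3$.

## 5 Discussion

For known nonsingular correlation matrices, we have found the largest PCS exponent that linear conditioning can guarantee, together with its dependence on the smallest eigenvalue. By Theorem 3, guarantees beyond $1/2$ use nearly all dimensions of the noise. They mark the limit of the PCS assumption and are not proposed as practical procedures. We have not examined whether they satisfy the homogeneity condition in the conditional strong law of Chen and Doerge.

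The lower bounds concern the index $\varpi$ and do not imply that a strong law fails. In fact they show that the variance bound $C\varpi$ can be far from the truth. Let $a_n\in\mathbb R^m$ collect the $n$th normalized Hermite coefficients of the $m$ marginal rejection indicators. By Mehler's expansion, the number of rejections has variance $\sum_{n\ge1}a_n^\top\Sigma^{\circ n}a_n$, where $\Sigma^{\circ n}$ is the entrywise power. Schur's inequality $\|\Sigma^{\circ n}\|\le\|\Sigma\|$ bounds this by $m\|\Sigma\|/4$. For the matrix in Theorem 1, the proportion of marginal rejections thus has variance at most $5/(16m)$. Yet every intrinsic decomposition has $\varpi$ larger than this by a factor of at least $c(m/\log m)^{1/3}$.

The exact powers of the logarithms in Theorems 1–3 remain open.

## Appendix A: Proofs

### A.1 Proof of Proposition 1(ii)

Multiply $\xi_i$ by the square root of $(\Sigma^{-1})_{ii}\in[1,\kappa]$. The new precision matrix $\Theta$ has unit diagonal and $\|\Theta\|\le\kappa$, and the new variances are at most $\kappa$. We use (3.1) with
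$$\alpha^2=\frac d{100\kappa m},\qquad\text{and write}\qquad \chi=d\sqrt{\kappa/m}.$$

**Step 1: choice of $T$.** Lemma 2 gives a set $T_0$ of size $p\ge\lceil c_0m/\kappa\rceil$ such that $\Theta_{T_0T_0}$ has eigenvalues in $[1/3,3]$. In particular $\|\Theta_{T_0T_0}\|_F^2\le3p$. A uniformly random subset $T\subset T_0$ of size $d$ satisfies $\mathbb E\|\Theta_{TT}-I\|_F^2\le3d^2/p$. We can therefore fix $T$ such that $\Gamma$ has eigenvalues in $[1/3,3]$ and $\|\Gamma-I\|_F\le C\chi$.

**Step 2: choice of signs.** Give $E$ independent uniform signs. Since $0\preceq\Psi\preceq\Theta_{T^cT^c}$,
$$\mathbb E\|F\|_F^2=\|\Theta_{TT^c}\|_F^2\le\sum_{i\in T}(\Theta^2)_{ii}\le\kappa d,\qquad \mathbb E\|Q-\operatorname{diag}Q\|_F^2\le\|\Psi\|_F^2\le\kappa m .$$
Fix signs for which both squared norms are at most three times these bounds. Then $\alpha\|F\|_F\le\chi$ and $\alpha^2\|Q-\operatorname{diag}Q\|_F\le\chi$.

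**Step 3: $A$ is well conditioned and nearly diagonal.** The positive semidefinite matrices $Q$ and $F^\top\Gamma^{-1}F$ sum to $E^\top\Theta_{T^cT^c}E$, whose norm is at most $\kappa m/d$. Hence $\alpha^2\|Q\|\le1/100$ and $\alpha\|\Gamma^{-1}F\|\le\sqrt3/10$. By (3.1), the singular values of $A$ lie in $[1/3,2]$.

For symmetric $B_1,B_2$ and a function $f$ that is Lipschitz on an interval containing their spectra,
$$\|f(B_1)-f(B_2)\|_F\le\operatorname{Lip}(f)\,\|B_1-B_2\|_F .$$
This follows by evaluating both differences between an eigenvector of $B_1$ and an eigenvector of $B_2$. Apply it to the two square roots in (3.1). For the diagonal matrix $A_0=(I-\alpha^2\operatorname{diag}Q)^{1/2}$, Steps 1 and 2 give $\|A-A_0\|_F\le C\chi$. Consequently $\|AA^\top-A_0^2\|_F\le C\chi$.

**Step 4: conclusion.** The rows of $A$ have norm at least $1/3$, so the off-diagonal parts of $U$ and $UU^\top$ have Frobenius norm at most $C\chi$. By Jensen's inequality, or trivially when $q=0$,
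$$\max\{S_q(U),S_q(UU^\top)\}\le d+Cd^2(\kappa/m)^{q/2}.$$
Substitution in (3.2) gives the bound on $\varpi_q$. The residual variances are at least $1/9$ on $T$ and equal $\alpha^2$ on $T^c$. Undoing the rescaling divides them by at most $\kappa$. ∎

### A.2 Proof of Proposition 2

Let $H=(Z+Z^\top)/(16\sqrt r)$, where $Z$ is an $r\times r$ matrix of independent standard Normal variables. Since $\mathbb E\|Z\|\le2\sqrt r$, Markov's inequality gives $\mathbb P(\|H\|\le1/2)\ge1/2$.

We will take $a$ small in terms of $c_1$ and $C_1$ only. Fix $n\le r$ and write $\ell=\ell_n\ge1$. The unit diagonal of $\Gamma$ gives $K_h(\Gamma)\ge n\min\{1,1/h\}\ge n/\ell$, so (3.6) holds if $n\le1/a$. Assume from now on that $n>1/a$.

**Step 1: a counterexample has a large image under $G$.** Suppose that $\|H\|\le1/2$, and that $(X,\Gamma)$ satisfies the hypotheses but violates (3.6). With $Y=GX$,
$$\Gamma=X^\top X+\epsilon Y^\top(I+H)Y. \tag{A.1}$$
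Thus $\|X\|^2\le3$ and $\|Y\|^2\le6/\epsilon$.

At least $n/2$ columns $x$ of $X$ satisfy $K_h(x)\le2an/\ell$. For such a column, Lemma 4 gives $x'$ with at most $8ar/\ell_r$ nonzero entries and with $\|x-x'\|$ and $\|G(x-x')\|$ both at most $\sqrt{8a}$. If $8a\le c_1$, Lemma 3 applies to $x'$ and yields
$$\|x\|\le2\|Gx\|+3\sqrt{8a}.$$
Also $1=x^\top\Theta x\le\|x\|^2+\|Gx\|^2/4$, so $1\le\|x\|+\|Gx\|/2$. If $3\sqrt{8a}\le1/2$, these inequalities imply $\|Gx\|\ge1/5$.

Therefore $\|Y\|_F^2\ge n/50$. The singular values below $1/10$ contribute at most $n/100$ to this sum. Hence $Y$ has at least
$$s=\lceil\epsilon n/600\rceil$$
singular values that are at least $1/10$.

**Step 2: a net that does not depend on $H$.** Let $\mathcal S_n$ be the set of pairs $(X,\Gamma)\in\mathbb R^{m\times n}\times\mathbb R^{n\times n}$ such that
$$K_h(X)+K_h(\Gamma)\le an^2/\ell,\qquad \|X\|^2\le3,\qquad \|\Gamma\|\le3,\qquad \|GX\|^2\le6/\epsilon,$$
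and $GX$ has at least $s$ singular values that are at least $1/10$. This set is deterministic, and it contains every counterexample from Step 1.

View a pair in $\mathcal S_n$ as a vector of dimension $M\le2mn$. Its norm is at most $\sqrt{12n}$. Apply Lemma 4 with the linear map $(X,\Gamma)\mapsto GX$, and put
$$K=4an^2/\ell,\qquad \Delta=h\sqrt K=2n\sqrt{a/r},\qquad u=\frac{2m\ell}{an}.$$
The rounded vector is $hz$, where $z\in\mathbb Z^M$ has $\|z\|_0\le K$ nonzero entries. Both rounding errors are at most $\Delta$. For small $a$ we have $\|hz\|\le4\sqrt n$, and so
$$\|z\|_1\le4\sqrt{Kn}/h=2K\sqrt{r/(an)}\le uK .$$
Also $M\le uK$.

To count the possible $z$, assign to each point of $\mathbb Z^M$ the weight $u^{-2\|z\|_0}e^{-\|z\|_1/u}$. The total weight is at most $(1+2/u)^M\le e^{2K}$, and each rounded vector has weight at least $(eu^2)^{-K}$. Since $\log u\le2\ell+\log(1/a)$, the number of rounded vectors is at most
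$$(e^3u^2)^K\le\exp\left\{4a\big(7+2\log(1/a)\big)n^2\right\}. \tag{A.2}$$

For each rounded vector that occurs, choose one pair in $\mathcal S_n$ that produces it, and call this pair a representative. Every $(X,\Gamma)\in\mathcal S_n$ has a representative $(X_0,\Gamma_0)$ with
$$\|X-X_0\|_F,\quad \|\Gamma-\Gamma_0\|_F,\quad \|GX-GX_0\|_F\ \le\ 2\Delta .$$
Both pairs obey the operator norm bounds that define $\mathcal S_n$. So if $\|H\|\le1/2$ and $(X,\Gamma)$ satisfies (A.1), then
$$\|X_0^\top\Theta X_0-\Gamma_0\|_F\le2\Delta\left(1+2\sqrt3+3\sqrt{6\epsilon}\right)\le15\Delta. \tag{A.3}$$

**Step 3: a fixed representative rarely satisfies (A.3).** Let $\Lambda$ be the diagonal matrix of the $s$ largest singular values of $GX_0$. Let $V_1$ and $V_2$ contain the corresponding left and right singular vectors, so that $GX_0V_2=V_1\Lambda$. Then
$$\Lambda^{-1}V_2^\top(X_0^\top\Theta X_0-\Gamma_0)V_2\Lambda^{-1}=\epsilon V_1^\top HV_1+B_0,$$
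where $B_0$ is deterministic and $\|\Lambda^{-1}\|\le10$.

The matrix $8\sqrt r\,V_1^\top HV_1$ is a standard Normal vector in the space of symmetric $s\times s$ matrices with the Frobenius norm. This space has dimension $p=s(s+1)/2\ge2c_2n^2$, where $c_2=(\epsilon/1200)^2$. On the event (A.3), this Normal vector lies in a fixed ball of radius
$$24000\sqrt a\,n/\epsilon\le C\sqrt{ap}.$$
A ball of radius $y\sqrt p$ in $\mathbb R^p$ has volume at most $(2\pi e y^2)^{p/2}$, and hence standard Normal measure at most $(y\sqrt e)^p$. For small $a$, the probability of (A.3) is therefore at most $e^{-p}\le e^{-2c_2n^2}$.

**Step 4: union bound.** Decrease $a$ until (A.2) is at most $e^{c_2n^2}$ and $\sum_{n>1/a}e^{-c_2n^2}<1/2$. With positive probability, $\|H\|\le1/2$ and (A.3) fails for every representative and every $n$ with $1/a<n\le r$. Such an $H$ admits no counterexample. ∎

### A.3 Proof of Theorem 2

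**Step 1: the upper bound.** Let $d_*=m^{2/(4-q)}$ and, for finite $\kappa$, let $d_1=m^{1/2}(m/\kappa)^{q/4}$. If $\kappa=\infty$ or $d_1\le d_*$, use Proposition 1(i). Otherwise $q>0$ and $m/\kappa>d_*$. Then $m^{1/2}=d_*^{1-q/4}<(m/\kappa)^{1-q/4}$, so $d_1<m/\kappa$. Proposition 1(ii) with $d=\lceil c_0d_1\rceil$ gives $\varpi_q\le C/d_1=C\psi_q(m,\kappa)$.

**Step 2: an inequality for every intrinsic decomposition.** Fix $r$ and take $\Theta$ from Proposition 2. By rescaling, we may work with the covariance matrix $\Theta^{-1}$ in place of its correlation matrix. Then $\Sigma_v\preceq\Theta^{-1}\preceq I$, so all $\sigma_i\le1$.

Let $\mathcal I$ be a nonempty set of indices with $\sum_{i=1}^m|\rho_{ij}|^q\le L'$ for all $j\in\mathcal I$, and put
$$n=\min\left\{r,\ \left\lceil\frac{c_0|\mathcal I|}{\|(R_v)_{\mathcal I\mathcal I}\|}\right\rceil\right\}.$$
Lemma 2 gives $\mathcal J\subset\mathcal I$ of size $n$ such that $\Gamma=(R_v)_{\mathcal J\mathcal J}$ has norm at most $3$. Let $X$ consist of the columns of $DR_v$ indexed by $\mathcal J$. By (3.3), $X^\top\Theta X=\Gamma$. Since $|X_{ij}|\le|\rho_{ij}|$, we have $K_h(X)+K_h(\Gamma)\le2nL'h^{-q}$. Proposition 2 now yields
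$$L'\ge\frac a2\,n\,r^{-q/2}\,\ell_n^{\,q/2-1}. \tag{A.4}$$

**Step 3: choice of $\mathcal I$.** Let $L=m\varpi_q$, and let $\mathcal I$ be the set of $j$ with $\sum_i|\rho_{ij}|^q\le2L$. Then $|\mathcal I|\ge m/2$. Since $|\rho_{ij}|\le|\rho_{ij}|^q$, the row sum bound gives $\|(R_v)_{\mathcal I\mathcal I}\|\le2L$. Thus either $n=r$ or $n\ge c_0m/(4L)$. Using $L'=2L$ and $\ell_n\le\ell_1$ in (A.4), we obtain
$$L\ge c\min\left\{\Big(\frac r{\ell_1}\Big)^{1-q/2},\ \Big(\frac m{\ell_1}\Big)^{(2-q)/4}\Big(\frac mr\Big)^{q/4}\right\}. \tag{A.5}$$

**Step 4: choice of $r$.** Let $\kappa_*=(m/\ell_1)^{(2-q)/(4-q)}\ge1$. Both terms in (A.5) equal $\kappa_*$ at $r=m/\kappa_*$, and the second is the smaller for larger $r$. Take
$$r=\left\lceil m/\min\{\kappa/2,\kappa_*\}\right\rceil\le m .$$
By (3.5), $\Sigma\in\mathcal C_m(\kappa)$ and $\|\Sigma\|\le5/4$. By (A.5),
$$\varpi_q=\frac Lm\ge c\,m^{-1/2}\left(\frac{\min\{\kappa,\kappa_*\}}m\right)^{q/4}\ell_1^{-(2-q)/4}.$$
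If $\kappa\ge\kappa_*$, the right side equals $c\,m^{-2/(4-q)}\ell_1^{-(2-q)/(4-q)}$. If $\kappa<\kappa_*$, it is at least $c\,\psi_q(m,\kappa)\,\ell_1^{-(2-q)/4}$. In both cases the claimed bound follows. This also completes the proof of Theorem 1. ∎

### A.4 Proof of Theorem 3

**Step 1: the upper bound.** If $\tau\le c_0/(100\kappa^3)$, apply Proposition 1(ii) with $q=1$ and
$$d=\left\lceil\max\{c_0m^{3/4}/\kappa,\ 100\kappa^2\tau m\}\right\rceil\le\lceil c_0m/\kappa\rceil .$$
The residual variances are at least $\tau$, and $\varpi\le C_\kappa(m^{-3/4}+\tau m^{-1/2})$. If $c_0/(100\kappa^3)<\tau\le1/(2\kappa)$, Proposition 3(i) gives residual variances at least $\tau$ and $\varpi\le2\sqrt{\kappa/m}\le C_\kappa\tau m^{-1/2}$.

**Step 2: the lower bound.** Use the setting of Appendix A.3 with $q=1$ and $r=m$. By (3.5), the correlation matrix has eigenvalues in $[4/5,5/4]$. Inequality (A.5) gives $\varpi\ge c\,m^{-3/4}\ell_1^{-1/4}$.

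After rescaling to covariance $\Theta^{-1}$, the variance requirement implies $\sigma_i^2\ge4\tau/5$. Since $\Sigma_v\preceq I$, we get $\|R_v\|\le5/(4\tau)$. For the set $\mathcal I$ in Step 3 of Appendix A.3, this gives $n\ge2c_0\tau m/5$ and hence $\ell_n\le C\log(e/\tau)$. Inequality (A.4) then yields
$$\varpi\ge\frac{c\,\tau m^{-1/2}}{\sqrt{\log(e/\tau)}} .$$
Averaging the two lower bounds gives the one stated.

**Step 3: the number of factors.** For $r=m$ we have $\Theta\preceq\frac54I$. If $w$ is a unit eigenvector of $\Sigma_v$ with eigenvalue $\lambda>0$, then (2.1) gives $\lambda=1/(w^\top\Theta w)\ge4/5$. With at most $(1-\theta)m$ factors, $\Sigma_v$ has rank at least $\theta m$, so $\sum_i\sigma_i^2\ge4\theta m/5$.

Since all $\sigma_i\le1$, at least $2\theta m/5$ indices have $\sigma_i^2\ge2\theta/5$. At most $\theta m/5$ columns of $R_v$ have absolute sum greater than $L'=5m\varpi/\theta$. Discarding these leaves a set $\mathcal I$ with
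$$|\mathcal I|\ge\theta m/5,\qquad \|(R_v)_{\mathcal I\mathcal I}\|\le5/(2\theta).$$
Thus $n\ge2c_0\theta^2m/25$ in (A.4). It follows that $L'\ge c_\theta\sqrt m$, and hence $\varpi\ge c_\theta m^{-1/2}$. ∎
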